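\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{How many replicas are needed to recover the Ghirlanda-Guerra identities from deletion invariance?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Panchenko showed that the Ghirlanda-Guerra identities imply invariance under random deletion of half of the atoms. We determine how far this implication can be reversed. Suppose that an ultrametric random measure is carried by infinitely many clusters at every non-trivial level, and that at each such level the law of the overlaps is preserved when the clusters are retained independently with probability $1/2$. We prove that the identities on four replicas then imply all the others, and we construct an example in which three replicas do not suffice. If the invariance also holds for retention probability $1/3$, then at each level one three-replica identity holds as an inequality, and equality at all levels implies all the identities. If only atoms are deleted, no finite number of replicas suffices.
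\end{abstract}
\vspace{0.3cm}
Key words: spin glasses, Poisson-Dirichlet distribution, Ruelle probability cascades, thinning.

\section{Introduction and main results.}

Let $\mu$ be a random probability measure on the unit ball of a separable Hilbert space and let $(\sigma^\ell)_{\ell\geq1}$ be an i.i.d.\ sample from it, whose elements are called replicas. We write $\la\cdot\ra$ for the average over the sample and $R_{\ell,\ell'}=\sigma^\ell\cdot\sigma^{\ell'}$ for the overlaps. By a function of the overlaps of $n$ replicas we mean a bounded measurable function of $(R_{\ell,\ell'})_{\ell<\ell'\leq n}$. The Ghirlanda-Guerra identities \cite{GG} state that
\begin{equation}
\E\la f\,g(R_{1,n+1})\ra=\frac1n\,\E\la f\ra\,\E\la g(R_{1,2})\ra+\frac1n\sum_{\ell=2}^n\E\la f\,g(R_{1,\ell})\ra
\label{GG}
\end{equation}
for all $n\geq2$, all such functions $f$ and all bounded measurable $g$. We say that they hold \emph{on $N$ replicas} if (\ref{GG}) holds whenever $n+1\leq N$.

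Panchenko \cite{Del} proved that if a discrete measure with infinitely many atoms satisfies (\ref{GG}), then the law of its overlaps does not change when each atom is retained with probability $1/2$ and the weights are renormalized. The literal converse is false. This invariance is preserved by mixtures, and Starr, Vermesi and Wei \cite{SVW} described a large family of invariant weights built from stationary random measures (see also \cite{VGS}). We will show that, once clusters may be deleted as well as atoms, only the first few of the identities (\ref{GG}) are missing, and we will find exactly how many replicas they involve.

Let $\zeta(q)=\E\la I(R_{1,2}<q)\ra$ and call $q$ a \emph{level} if $0<\zeta(q)<1$. Call $q$ a \emph{cut} if, with probability one, $\mu$ is carried by infinitely many disjoint sets $C_\alpha$ of weights $w_\alpha=\mu(C_\alpha)>0$, such that two points of their union have overlap at least $q$ exactly when they lie in the same set. These sets are the $q$-clusters. Given a cut $q$ and $p\in(0,1)$, take independent variables $\eta_\alpha\in\{0,1\}$ with mean $p$ and put
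\begin{equation}
\mu'=\frac{\sum_\alpha\eta_\alpha\,\mu|_{C_\alpha}}{\sum_\alpha\eta_\alpha w_\alpha}.
\label{del}
\end{equation}
We say that $\mu$ is \emph{$p$-invariant at $q$} if $q$ is a cut and the overlap arrays of $\mu$ and $\mu'$ have the same law. For a discrete measure on the unit sphere the $1$-clusters are the atoms, and the property found in \cite{Del} is $1/2$-invariance at $q=1$.

Let us recall the solutions of (\ref{GG}). Given $0<\zeta_1<\cdots<\zeta_r<1$, label the children of each vertex of depth $j-1$ of an infinitely branching tree of depth $r$ by the points of an independent Poisson process with intensity $\zeta_jx^{-1-\zeta_j}dx$ on $(0,\infty)$. The Ruelle cascade gives each leaf a weight proportional to the product of the labels on its path. Two replicas have different ancestors at depth $j$ with probability $\zeta_j$, and (\ref{GG}) holds if their overlap is $1/r$ times the depth of their last common ancestor. Conversely, if $\mu$ satisfies (\ref{GG}), then every level is a cut, and the nested cluster weights at levels $q_1<\cdots<q_r$ with distinct values $\zeta(q_j)$ are, up to relabeling, those of the cascade with parameters $\zeta(q_j)$. For these facts see \cite{Ultra} and Chapter 2 of \cite{Book}. For $r=1$ the law of the ranked weights is the Poisson-Dirichlet distribution $PD(\zeta_1)$.

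For a cut $q$, let $P_q(n_1,\ldots,n_k)$ be the probability that the $q$-clusters induce a given partition of $n=n_1+\cdots+n_k$ replicas with block sizes $n_1,\ldots,n_k$. These numbers determine the law of the ranked weights, and for $PD(\zeta)$ they are equal to (see \cite{PK})
\begin{equation}
\frac{(k-1)!}{(n-1)!}\,\zeta^{k-1}\prod_{j\leq k}(1-\zeta)_{n_j-1},
\label{PD}
\end{equation}
where $(x)_m=x(x+1)\cdots(x+m-1)$. With $\zeta=\zeta(q)$, define
\begin{equation}
\Delta(q)=6P_q(2,2)-4(1-\zeta)P_q(2,1)+\zeta(1-\zeta)^2.
\label{Delta}
\end{equation}
As we check below, the identities on four replicas imply that $\Delta(q)=0$. Our first result concerns a single cut.

\begin{theorem}\label{Th1}
Suppose that $\mu$ is $p$-invariant at $q$ for some $p\in(0,1)$. Then $\Delta(q)\geq0$, with equality if and only if the ranked weights of the $q$-clusters have the law $PD(\zeta(q))$.

Suppose in addition that $\mu$ is a discrete measure on the unit sphere, that $q=1$, and that (\ref{GG}) holds on four replicas. Then the Gram matrix of the atoms, listed by decreasing weight, is independent of the weights and is invariant in law under simultaneous permutations of rows and columns.
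\end{theorem}

Under the full family (\ref{GG}), the Poisson-Dirichlet law of the weights is a result of Talagrand (Section 1.2 in \cite{Tal}), and the statement about the Gram matrix is Theorem 4 in \cite{New}. Deletion invariance therefore replaces all the identities beyond four replicas in both results. Our main result uses deletion at all levels.

\begin{theorem}\label{Th2} (Four replicas)
Fix $p\in(0,1)$. A random measure $\mu$ satisfies all the identities (\ref{GG}) if and only if, at every level $q$, it is $p$-invariant and $\Delta(q)=0$.

Moreover, suppose only that $\mu$ is $p$-invariant at every level. Then for $f=\prod_{\ell<\ell'\leq n}I(R_{\ell,\ell'}\geq t_{\ell,\ell'})$ and $g(x)=I(x\geq t)$, with arbitrary thresholds, the two sides of (\ref{GG}) differ by at most
\begin{equation}
L_n\sup_q\Delta(q)^{1/2},
\label{stab}
\end{equation}
where the supremum is over the levels and $L_n$ depends only on $n$.
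\end{theorem}

A second retention probability gives more. Let us write $I_{\ell,\ell'}=I(R_{\ell,\ell'}\geq q)$ and consider the first Aizenman-Contucci polynomial \cite{AC} in these indicators,
\begin{equation}
\Lambda(q)=\E\la I_{1,2}-4I_{1,2}I_{1,3}+3I_{1,2}I_{3,4}\ra.
\label{Lambda}
\end{equation}

\begin{theorem}\label{Th3} (Three replicas)
If $\mu$ is both $1/2$-invariant and $1/3$-invariant at $q$, then
\begin{equation}
P_q(1,1,1)\geq\zeta(q)^2\quad\mbox{and}\quad\Lambda(q)\geq0.
\label{ineq}
\end{equation}
The first inequality is an equality if and only if the ranked weights of the $q$-clusters have the law $PD(\zeta(q))$. The second is an equality if and only if their law is a mixture of the laws $PD(\theta)$, $0<\theta<1$.

Suppose that both invariances hold at every level. Then equality in the first inequality at all levels is equivalent to the full family (\ref{GG}). Equality in the second at all levels holds if and only if the law of $\mu$ is a mixture of laws satisfying (\ref{GG}).
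\end{theorem}

The following examples show that the numbers of replicas in these statements are optimal and that deletion of atoms alone is not enough.

\begin{theorem}\label{Th4}
Fix $p,\zeta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a random measure on an orthonormal basis, with $\zeta(1)=\zeta$, which is $p$-invariant at every level and satisfies (\ref{GG}) on three replicas but not on four.
\item[(b)] For all small $\eps>0$ there is a random measure on an orthonormal basis, with $\zeta(1)=\zeta$, which is $p$-invariant at every level and has $\Delta(1)\leq L\eps^2$ and $P_1(1,1,1)\leq\zeta^2-\eps/L$. Here $L$ depends only on $p$ and $\zeta$.
\item[(c)] For every $N\geq3$ there is a discrete ultrametric random measure on the unit sphere which is invariant at $q=1$ for all retention probabilities and satisfies (\ref{GG}) on $N$ replicas, but does not satisfy the full family (\ref{GG}).
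\item[(d)] There is a random measure on an orthonormal basis which is invariant at every level for all retention probabilities and has $\Lambda(1)>0$.
\end{enumerate}
\end{theorem}

{\it Remark 1.} By (a), four replicas are needed when one retention probability is used. By (b), the exponent $1/2$ in (\ref{stab}) cannot be increased, and the first inequality in (\ref{ineq}) can fail with one retention probability. With two, the three-replica condition cannot be dropped, as a non-trivial mixture of Poisson-Dirichlet laws shows. The proof of Theorem \ref{Th3} works for any two probabilities whose logarithms have an irrational ratio.

{\it Remark 2.} Invariance at every level requires every level to be a cut. Thus ultrametricity is part of the hypothesis in Theorem \ref{Th2} and in the second half of Theorem \ref{Th3}. It is not assumed in Theorem \ref{Th1}.

{\it Remark 3.} The dynamical characterizations of Poisson-Dirichlet laws and cascades in \cite{RA}, \cite{A} and \cite{AA} use multiplication of the weights by random factors with a density. They do not cover deletion, which has many more invariant laws. In \cite{Del}, deletion invariance is deduced from invariance under the tilts $w_\alpha\mapsto w_\alpha e^{t\eps_\alpha}$ by independent symmetric signs. Under these tilts, the second derivative of $\E\la I(R_{1,2}=1)\ra$ at $t=0$ equals $2\Lambda(1)$. By (d), this deduction cannot be reversed even if all retention probabilities are allowed.

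\section{Proofs.}

Deletion can be performed directly on the infinite overlap array, by erasing the replicas that lie in deleted clusters. Hence deletions at a given cut act on laws of arrays, and retention probabilities multiply under composition. In particular, $p$-invariance implies $p^s$-invariance for all integers $s\geq1$, as observed in \cite{Del}.

We begin by comparing sparse deletion with a Poisson process. This idea is used in \cite{RA} and \cite{SVW}, and the integral that appears is the standard formula for Poisson-Kingman partitions \cite{PK}. Given a cut $q$ and $u\in\mathbb R$, let
$$
\psi=\sum_\alpha\bigl(1-\exp(-e^uw_\alpha)\bigr),\quad
y_m(\alpha)=(e^uw_\alpha)^m\exp(-e^uw_\alpha),\quad
Y_m=\sum_\alpha y_m(\alpha).
$$
All integrals in $u$ are over $\mathbb R$. Let $\pi$ be a partition of $\{1,\ldots,n\}$ with block sizes $n_1,\ldots,n_k$, and let $I_\pi$ be the indicator that the $q$-clusters induce $\pi$. For a function $f$ of $n$ replicas, let $\bar f(\alpha_1,\ldots,\alpha_k)$ be its average when the replicas are independent and those in the $j$th block have the law $\mu(\,\cdot\,|C_{\alpha_j})$. The indices $\alpha_j$ need not be distinct.

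\begin{lemma}\label{L1}
For any cut $q$ and any $c>0$,
\begin{equation}
\E\int c^ke^{-c\psi}\,Y_{n_1}\cdots Y_{n_k}\,du\leq(n-1)!.
\label{bound}
\end{equation}
If $\mu$ is $(1-e^{-c})$-invariant at $q$ and $f$ is a function of the overlaps, then
\begin{equation}
\Bigl|(n-1)!\,\E\la fI_\pi\ra-\E\int c^ke^{-c\psi}\sum_{\alpha_1,\ldots,\alpha_k}\bar f(\alpha_1,\ldots,\alpha_k)\prod_{j\leq k}y_{n_j}(\alpha_j)\,du\Bigr|\leq2c\,n!\,\|f\|_\infty.
\label{rep}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Let $N_\alpha$ be independent Poisson variables with mean $c$ and let $Z=\sum_\alpha N_\alpha w_\alpha$, so that $0<Z<\infty$ almost surely. Make $N_\alpha$ copies of the cluster $C_\alpha$, that is, consider the probability measure
$$
\tilde\mu=\frac1Z\sum_\alpha\sum_{1\leq i\leq N_\alpha}\mu|_{C_\alpha}\otimes\delta_i.
$$
Sample $n$ points from $\tilde\mu$ and let $\tilde I_\pi$ indicate that the copies $(\alpha,i)$ induce the partition $\pi$. For $\lambda=e^u$ and $H\geq0$, the Mecke formula gives, conditionally on $\mu$,
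$$
\E\sum_{\text{distinct }(\alpha_1,i_1),\ldots,(\alpha_k,i_k)}H(\alpha_1,\ldots,\alpha_k)e^{-\lambda Z}
=c^ke^{-c\psi}\sum_{\alpha_1,\ldots,\alpha_k}H(\alpha_1,\ldots,\alpha_k)\prod_{j\leq k}e^{-\lambda w_{\alpha_j}}.
$$
Since $(n-1)!\,Z^{-n}=\int\lambda^ne^{-\lambda Z}du$, the expected integral in (\ref{rep}) equals $(n-1)!$ times the expectation of $f\tilde I_\pi$. Taking $f=1$ proves (\ref{bound}).

The variables $\eta_\alpha=I(N_\alpha\geq1)$ have mean $1-e^{-c}$, and $\tilde\mu$ conditioned on $\{i=1\}$ is the measure $\mu'$ in (\ref{del}). The mass of $\{i\geq2\}$ is at most $\sum(N_\alpha-\eta_\alpha)w_\alpha/\sum\eta_\alpha w_\alpha$. Given $\mu$ and $(\eta_\alpha)$, this ratio has mean $c/(1-e^{-c})-1\leq c$. Therefore $n$ samples from $\tilde\mu$ and from $\mu'\otimes\delta_1$ can be coupled to agree with probability at least $1-nc$. Together with the invariance, this gives (\ref{rep}).
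\qed

If $\mu$ is $p$-invariant at $q$, we can let $c\to0$ in (\ref{rep}) along the sequence $1-e^{-c}=p^s$. In the next two lemmas, limits are taken along this sequence.

For a cut $q$, $\zeta=\zeta(q)$ and a bounded measurable function $K$, put
$$
\Delta(q,K)=\E\bigl\la K(R_{1,2})(1-I_{1,2})\bigl(6I_{1,3}I_{2,4}-4(1-\zeta)I_{1,3}+(1-\zeta)^2\bigr)\bigr\ra,
$$
so that $\Delta(q,1)=\Delta(q)$. Let $f=K(R_{1,2})(1-I_{1,2})$. If (\ref{GG}) holds on four replicas, we can use it with $n=2$, and then with $n=3$ and the first two replicas exchanged, to get
$$
\E\la fI_{1,3}\ra=\frac{1-\zeta}{2}\,\E\la f\ra,\qquad
\E\la fI_{1,3}I_{2,4}\ra=\frac{1-\zeta}{3}\,\E\la fI_{1,3}\ra.
$$
Thus the identities on four replicas imply that $\Delta(q,K)=0$ for every $K$.

Let $w(\sigma)$ be the weight of the $q$-cluster containing $\sigma$, and let $A_n$ be the event that none of $\sigma^2,\ldots,\sigma^n$ lies in the $q$-cluster of $\sigma^1$. The next lemma writes $\Delta(q,K)$ as a limit of squared norms and uses it to control any number of replicas.

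\begin{lemma}\label{L2}
Let $\mu$ be $p$-invariant at $q$. Suppose that $K(\sigma\cdot\sigma')=v(\sigma)\cdot v(\sigma')$ for a map $v$ into the unit ball of a Hilbert space which is constant on each $q$-cluster. Then $\Delta(q,K)\geq0$. If $n\geq1$ and a function $f$ of the overlaps of $n$ replicas can be written as
\begin{equation}
f=v(\sigma^1)\cdot V(\sigma^2,\ldots,\sigma^n)\quad\mbox{with}\quad\|V\|\leq1,
\label{form}
\end{equation}
then for all $m\geq1$,
\begin{equation}
\Bigl|\E\la fI(A_n)w(\sigma^1)^m\ra-\frac{(1-\zeta)_m}{(n)_m}\,\E\la fI(A_n)\ra\Bigr|\leq L\,\Delta(q,K)^{1/2},
\label{beta}
\end{equation}
where $L$ depends only on $n$ and $m$. The maps $v$ and $V$ may depend on $\mu$.
\end{lemma}

\noindent\textbf{Proof.}
Let $v_\alpha$ be the value of $v$ on $C_\alpha$ and let
$$
U=\sum_\alpha\bigl(y_2(\alpha)-(1-\zeta)y_1(\alpha)\bigr)v_\alpha.
$$
Expanding $\|U\|^2$ and using (\ref{rep}) with block sizes $(2,2)$, $(2,1)$ and $(1,1)$, we obtain
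\begin{equation}
\Delta(q,K)=\lim_{c\to0}\E\int c^2e^{-c\psi}\|U\|^2du\geq0.
\label{square}
\end{equation}
Define
$$
T_m(f)=(n+m-1)!\,\E\la fI(A_n)w(\sigma^1)^m\ra,\qquad D_m(f)=T_m(f)-(1-\zeta)_mT_0(f).
$$
We need to bound $D_m(f)$, and we start with $m=1$. If $n=1$, then $f$ is a constant and $D_1(f)=0$ by the definition of $\zeta$. If $n\geq2$, replace $w(\sigma^1)$ by $I_{1,n+1}$ and split the average according to the partition $\rho$ induced on $\{2,\ldots,n\}$. If $n_1,\ldots,n_k$ denote the block sizes of $\rho$, then (\ref{rep}) gives
$$
D_1(f)=\sum_\rho\lim_{c\to0}\E\int c^{k+1}e^{-c\psi}\,U\cdot W_\rho\,du,\qquad
W_\rho=\sum_{\alpha_1,\ldots,\alpha_k}\bar V(\alpha_1,\ldots,\alpha_k)\prod_{j\leq k}y_{n_j}(\alpha_j).
$$
Since $\|W_\rho\|\leq Y_{n_1}\cdots Y_{n_k}$, the bound (\ref{bound}) shows that $\E\int c^{2k}e^{-c\psi}\|W_\rho\|^2du\leq(2n-3)!$. The Cauchy-Schwarz inequality and (\ref{square}) now yield $|D_1(f)|\leq L\Delta(q,K)^{1/2}$.

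Let $f^+$ be $f$ regarded as a function of $n+1$ replicas. It also has the form (\ref{form}). The average of $I(A_{n+1})$ over $\sigma^{n+1}$ is $I(A_n)(1-w(\sigma^1))$, so
$$
T_{m+1}(f)=(n+m)T_m(f)-T_m(f^+)\quad\mbox{for all }m\geq0.
$$
Using this relation for the given $m$ and for $m=0$, we get
$$
D_{m+1}(f)=(n+m)D_m(f)-D_m(f^+)+(1-\zeta)_mD_1(f).
$$
Induction on $m$, simultaneously for all $n$, proves (\ref{beta}).
\qed

\noindent\textbf{Proof of Theorem \ref{Th1}.}
Lemma \ref{L2} with $K=1$ and $v=1$ gives $\Delta(q)\geq0$, and (\ref{PD}) gives $\Delta(q)=0$ for $PD(\zeta)$. Conversely, suppose that $\Delta(q)=0$. Taking $f$ in (\ref{beta}) to be the indicator of a partition of $\{2,\ldots,n\}$, we can reduce the blocks of any partition to singletons one at a time. This gives
$$
P_q(n_1,\ldots,n_k)=\frac{(k-1)!}{(n-1)!}\,d_k\prod_{j\leq k}(1-\zeta)_{n_j-1},
$$
where $d_k$ is the probability that $k$ replicas lie in different clusters. The probabilities of all partitions of $n$ replicas add up to one, which determines $d_n$ from $d_1,\ldots,d_{n-1}$. By (\ref{PD}), the solution of this recursion is $d_k=\zeta^{k-1}$. Hence the weights have the law $PD(\zeta)$.

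In the second part the clusters are single points. Lemma \ref{L2} therefore applies to $K(x)=x^s$ and $v(\sigma)=\sigma^{\otimes s}$ for each integer $s\geq0$, and $\Delta(1,K)=0$. Every monomial in the overlaps has the form (\ref{form}), with $s$ its total degree in $R_{1,2},\ldots,R_{1,n}$. So the left side of (\ref{beta}) vanishes for polynomials $f$. Since moments determine a finite signed measure on a cube, it vanishes for all functions of the overlaps.

Let $O_k$ be the event that $\sigma^1,\ldots,\sigma^k$ are distinct. Powers of the weights $w(\sigma^j)$ can be written as averages of indicators $I(R_{j,\ell}=1)$ over extra replicas. Applying (\ref{beta}) to each of $\sigma^1,\ldots,\sigma^k$ in turn, we see that for any function $f$ of the overlaps of $k$ replicas,
$$
\E\Bigl\la fI(O_k)\prod_{j\leq k}w(\sigma^j)^{m_j}\Bigr\ra=C(m_1,\ldots,m_k)\,\E\la fI(O_k)\ra,
$$
with constants that do not depend on $f$. Thus, given $O_k$, the Gram matrix of $\sigma^1,\ldots,\sigma^k$ is independent of their weights. Its law is permutation invariant by the symmetry of the replicas.

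Now list the atoms in the order of their first appearance in the sample. The law of the first $k$ of them is obtained from the conditional law given $O_k$ by a change of density proportional to $\prod_{j<k}(1-w(\sigma^1)-\cdots-w(\sigma^j))^{-1}$. This density depends only on the weights, so it affects neither the independence nor the law of the Gram matrix. As $k$ is arbitrary, the whole Gram matrix in this order is permutation invariant and independent of the weights. Both properties survive ranking, because the ranking permutation is a function of the weights.
\qed

To treat several levels together, we need to control the dependence between the weight of a cluster and its position in the tree. Deletion at the coarser levels provides this control.

\begin{lemma}\label{L3}
Let $t<q$ and let $K_t(x)=I(x\geq t)$. If $\mu$ is $p$-invariant at both $t$ and $q$, then $0\leq\Delta(q,K_t)\leq\Delta(q)$.
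\end{lemma}

\noindent\textbf{Proof.}
Let $v_t$ send the $t$-clusters to distinct orthonormal vectors. It is constant on the $q$-clusters, and $K_t(\sigma\cdot\sigma')=v_t(\sigma)\cdot v_t(\sigma')$. So the first inequality follows from Lemma \ref{L2}. Next, with $\zeta=\zeta(q)$ and $I_{\ell,\ell'}=I(R_{\ell,\ell'}\geq q)$ as before,
$$
\Delta(q)-\Delta(q,K_t)=\E\bigl\la I(R_{1,2}<t)\bigl(6I_{1,3}I_{2,4}-4(1-\zeta)I_{1,3}+(1-\zeta)^2\bigr)\bigr\ra.
$$
We apply (\ref{rep}) at the cut $t$, so that $\psi$ and $y_m$ now refer to the $t$-clusters. Let $h_\beta$ be the probability that two independent points from the $t$-cluster $\beta$ have overlap at least $q$. Then the right side equals
$$
\lim_{c\to0}\E\int c^2e^{-c\psi}\Bigl(\sum_\beta\bigl(h_\beta y_2(\beta)-(1-\zeta)y_1(\beta)\bigr)\Bigr)^2du,
$$
which is nonnegative.
\qed

\noindent\textbf{Proof of Theorem \ref{Th2}.}
Suppose first that (\ref{GG}) holds. Then every level $q$ is a cut and $\Delta(q)=0$. Consider the cascade of cluster weights at finitely many levels, one of which is $q=q_j$. Deletion at $q$ thins each Poisson process of labels at depth $j$. The thinned process has the law of the original one multiplied by $p^{1/\zeta_j}$, and this common factor cancels in the normalization. Since the other levels are arbitrary, $\mu$ is $p$-invariant at $q$.

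For the other direction, let $\mu$ be $p$-invariant at levels $q_1<\cdots<q_r$ with distinct values $\zeta_j=\zeta(q_j)$, and put $\delta=\max_j\Delta(q_j)^{1/2}$. A \emph{pattern} on $n$ replicas is a sequence $\tau=(\pi_1,\ldots,\pi_r)$ of partitions of $\{1,\ldots,n\}$, each refining the previous one. Let $I_\tau$ indicate that the $q_j$-clusters induce $\pi_j$ for all $j$, let $P(\tau)=\E\la I_\tau\ra$, and let $P^*(\tau)$ be the same probability for the cascade with parameters $(\zeta_j)$. We claim that
\begin{equation}
|P(\tau)-P^*(\tau)|\leq L\delta.
\label{claim}
\end{equation}
In this proof, $L$ depends only on $r$ and the number of replicas involved.

Let $w_j(\sigma)$ be the weight of the $q_j$-cluster of $\sigma$. We first show that if $\{1\}$ is a block of $\pi_j$, then
\begin{equation}
\Bigl|\E\la I_\tau\,w_j(\sigma^1)^m\ra-\frac{(1-\zeta_j)_m}{(n)_m}\,P(\tau)\Bigr|\leq L\delta.
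\label{reduce}
\end{equation}
We have $I_\tau=I_\tau I(A_n)$, where $A_n$ refers to the cut $q_j$. Also, $I_\tau$ is a signed sum of at most $2^{n^2}$ products
$$
f=\prod_{\ell<\ell'\leq n}I(R_{\ell,\ell'}\geq t_{\ell,\ell'}),\qquad t_{\ell,\ell'}\in\{-1,q_1,\ldots,q_r\}.
$$
Consider one such product. If $n=1$ or all $t_{1,\ell}=-1$, then $f$ has the form (\ref{form}) with $v=1$. Otherwise, let $t=t_{1,i}$ be the largest of the thresholds $t_{1,\ell}$. If $t\geq q_j$, then $fI(A_n)=0$. If $t<q_j$, then on the event $R_{1,i}\geq t$ we can replace each factor $I(R_{1,\ell}\geq t_{1,\ell})$ with $\ell\neq i$ by $I(R_{i,\ell}\geq t_{1,\ell})$, because the clusters are nested. After this, $\sigma^1$ appears only in the factor $v_t(\sigma^1)\cdot v_t(\sigma^i)$, so $f$ has the form (\ref{form}) with $v=v_t$. Lemmas \ref{L2} and \ref{L3} now give (\ref{reduce}). For the cascade, the left side of (\ref{reduce}) is zero, by $m$ applications of (\ref{GG}).

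We prove (\ref{claim}) by induction on $n$, the case $n=1$ being trivial. Define the depth of $\tau$ as the largest $j$ for which $\pi_j$ has a block with more than one element, and as zero if there is no such $j$. For fixed $n$ we use downward induction on the depth.

Let $\tau$ have depth $j\geq1$. After relabeling, $\{1,n-m+1,\ldots,n\}$ is a block of $\pi_j$ for some $m\geq1$. Let $\tau_0$ be the restriction of $\tau$ to the first $n-m$ replicas. Then $\E\la I_{\tau_0}w_j(\sigma^1)^m\ra$ is the probability that these replicas have the pattern $\tau_0$ and the last $m$ replicas fall into the $q_j$-cluster of $\sigma^1$. By (\ref{reduce}) and the induction hypothesis for $\tau_0$, it differs from the corresponding probability for the cascade by at most $L\delta$. This event is the disjoint union of the pattern $\tau$ and of patterns of depth greater than $j$, for which (\ref{claim}) is already known. Hence (\ref{claim}) holds for $\tau$. Finally, there is only one pattern of depth zero, and (\ref{claim}) holds for it because both $P$ and $P^*$ have total mass one.

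Now take $f$ and $g$ as in the theorem. A threshold which is not a level gives an almost surely constant indicator, and two levels with the same value of $\zeta$ give almost surely equal indicators. So every average in (\ref{GG}) is a sum of probabilities of patterns on $n+1$ replicas, with $r\leq n^2$. Since the cascade satisfies (\ref{GG}), the bound (\ref{stab}) follows from (\ref{claim}). If $\Delta$ vanishes at all levels, then (\ref{GG}) holds for these $f$ and $g$, and hence for all $f$ and $g$ by the monotone class theorem.
\qed

\noindent\textbf{Proof of Theorem \ref{Th3}.}
\emph{Step 1. Averaging over the retention probability.} A law which is invariant for the probabilities $p$ and $pp'$ is invariant for $p'$. Hence $\mu$ is $p$-invariant at $q$ for all $p=2^i3^j<1$ with $i,j\in\mathbb Z$, and these numbers are dense in $(0,1)$. If we realize all the variables $\eta_\alpha$ by comparing independent uniform variables with $p$, then $\mu'$ is almost surely continuous in total variation at any given $p$. So $\mu$ is $p$-invariant at $q$ for every $p\in(0,1)$, and (\ref{rep}) holds for all $c>0$.

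Let $b_m=Y_m/\psi$ and $a=b_1$. The inequality $x^m\leq m!(e^x-1)$ shows that $0<b_m\leq m!$. Let $\gamma_i(x)=x^ie^{-x}/(i-1)!$. For a monomial $\Phi=b_{n_1}\cdots b_{n_k}$ and $1\leq i\leq k$, put
$$
F_i(s)=\E\int\Phi\,\gamma_i(e^{-s}\psi)\,du.
$$
Each $F_i$ is bounded, as we see by bounding $k-i$ of the factors of $\Phi$ by constants and using (\ref{bound}). The derivative of $\gamma_i(e^{-s}\psi)$ in $s$ is $i(\gamma_{i+1}-\gamma_i)(e^{-s}\psi)$. Therefore, for $i<k$,
$$
\int_0^S\bigl(F_{i+1}(s)-F_i(s)\bigr)ds=\frac{F_i(S)-F_i(0)}{i}
$$
stays bounded as $S\to\infty$. The limit of $F_k(s)$ as $s\to\infty$ is given by (\ref{rep}), and we conclude that
\begin{equation}
M(\Phi):=\lim_{S\to\infty}\frac1S\int_0^S\E\int\Phi\,\gamma_1(e^{-s}\psi)\,du\,ds=\frac{(n-1)!}{(k-1)!}\,P_q(n_1,\ldots,n_k).
\label{M}
\end{equation}
The positive measures against which $\Phi$ is integrated here do not depend on $k$. Thus $M$ is a positive linear functional on the algebra $\mathcal A$ of polynomials in $b_1,b_2,\ldots$ without constant term. We omit the subscript $q$ in the next two steps.

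\emph{Step 2. The first inequality.} By (\ref{M}), $M(a)=1$, $M(a^2)=\zeta$ and $M(a^3)=P(1,1,1)$. Hence
$$
P(1,1,1)-\zeta^2=M\bigl(a(a-\zeta)^2\bigr)\geq0.
$$
Equality holds for $PD(\zeta)$ by (\ref{PD}). Conversely, suppose that equality holds. Since $Y_m^2\leq Y_1Y_{2m-1}$, each of $\Phi=b_2,\ b_3,\ ab_2$ satisfies $\Phi^2\leq a\Psi$ for a monomial $\Psi\in\mathcal A$. The Cauchy-Schwarz inequality, applied before the limit in (\ref{M}), gives
$$
M\bigl((a-\zeta)\Phi\bigr)^2\leq M\bigl(a(a-\zeta)^2\bigr)M(\Psi)=0.
$$
For these three choices of $\Phi$ we obtain
$$
2P(2,1)=\zeta P(2),\qquad3P(3,1)=\zeta P(3),\qquad3P(2,1,1)=2\zeta P(2,1).
$$
We always have $P(2)=1-\zeta$ and
\begin{equation}
P(2)=P(3)+P(2,1),\qquad P(2,1)=P(3,1)+P(2,2)+P(2,1,1).
\label{cons}
\end{equation}
Solving these equations gives $P(2,1)=\zeta(1-\zeta)/2$ and $P(2,2)=\zeta(1-\zeta)^2/6$, so that $\Delta(q)=0$. Both statements about equality in the first inequality now follow from Theorems \ref{Th1} and \ref{Th2}.

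\emph{Step 3. The second inequality.} In this step a prime denotes the derivative in $u$. Since $\psi'=Y_1$ and $Y_m'=mY_m-Y_{m+1}$,
\begin{equation}
b_m'=(m-a)b_m-b_{m+1}.
\label{der}
\end{equation}
So $\mathcal A$ is closed under differentiation. For $\Phi=b_{n_1}\cdots b_{n_k}$, equations (\ref{M}) and (\ref{der}) give
$$
M(\Phi')=\frac{n!}{(k-1)!}\Bigl(P(n_1,\ldots,n_k)-P(n_1,\ldots,n_k,1)-\sum_{j\leq k}P(n_1,\ldots,n_j+1,\ldots,n_k)\Bigr)=0,
$$
because a new replica either joins a block or starts a new one. Hence $M(\Phi')=0$ on all of $\mathcal A$. We have $a'=a-a^2-b_2$, and $a'(a-a^2)$ is the derivative of an element of $\mathcal A$. Therefore
$$
M\bigl((a')^2\bigr)=-M(a'b_2)=M(b_2^2+a^2b_2-ab_2)=6P(2,2)+3P(2,1,1)-2P(2,1).
$$
On the other hand, $\Lambda(q)=P(2)-4P(3)+3P(4)+3P(2,2)$. Using $P(3)=P(4)+P(3,1)$ and (\ref{cons}), we see that the two expressions agree, so
$$
\Lambda(q)=M\bigl((a')^2\bigr)\geq0.
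$$
By (\ref{PD}), $\Lambda(q)$ vanishes for each $PD(\theta)$, and hence for mixtures of these laws.

Conversely, let $\Lambda(q)=0$. Let $\mathcal N$ be the set of $\Phi\in\mathcal A$ such that $M(\Phi\Psi)=0$ for all $\Psi\in\mathbb R+\mathcal A$. It is an ideal, and it is closed under differentiation because $M(\Phi'\Psi)=-M(\Phi\Psi')$. It contains $a'$, by the Cauchy-Schwarz inequality and $M(a')=0$. Induction on $m$ in (\ref{der}) then shows that $b_m-a(1-a)_{m-1}\in\mathcal N$ for all $m$.

Since $\int a\,\gamma_1(e^{-s}\psi)du=1$, the measures in (\ref{M}) become probability measures when multiplied by $a$. Let $\kappa$ be a weak limit point of the laws of $a$ under these measures. It is a probability measure on $[0,1]$, and
$$
M(b_{n_1}\cdots b_{n_k})=M\Bigl(a^k\prod_{j\leq k}(1-a)_{n_j-1}\Bigr)=\int\theta^{k-1}\prod_{j\leq k}(1-\theta)_{n_j-1}\,d\kappa(\theta).
$$
Thus $P$ is the mixture of the functions (\ref{PD}) with respect to $\kappa$. The value $\theta=0$ corresponds to a single block and $\theta=1$ to the partition into singletons. Both have zero mass because $q$ is a cut.

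\emph{Step 4. Mixtures at all levels.} A law satisfying (\ref{GG}) has $\Lambda(q)=0$ for every $q$. Indeed, this follows from (\ref{PD}) if $q$ is a level of that law, and is trivial otherwise. The same is then true for mixtures of such laws.

Conversely, suppose that both invariances and $\Lambda(q)=0$ hold at all levels. For each rational level $q$, define
$$
\theta_q(\mu)=\inf\Bigl\{s>0:\sum_\alpha w_\alpha^s<\infty\Bigr\},
$$
where the sum is over the $q$-clusters, and let $\Theta(\mu)$ be the collection of these numbers. Cluster weights are limiting frequencies in the sample, so $\Theta$ is a function of the overlap array. Under $PD(\theta)$ the $i$th largest weight is of order $i^{-1/\theta}$, so that $\theta_q=\theta$ almost surely.

Let $\mu'$ be obtained by deletion at any level, with $p=1/2$ or $1/3$. Since $\mu'$ is bounded by a finite multiple of $\mu$, we have $\theta_q(\mu')\leq\theta_q(\mu)$ for every rational level $q$. The two sides have the same law, so $\Theta(\mu')=\Theta(\mu)$ almost surely. Write $\la\cdot\ra'$ for the average with respect to $\mu'$. For bounded measurable $H$ and any monomial $f$ in the overlaps,
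$$
\E H(\Theta(\mu))\la f\ra'=\E H(\Theta(\mu'))\la f\ra'=\E H(\Theta(\mu))\la f\ra.
$$
There are countably many monomials and rational levels. Hence almost every conditional law of $\mu$ given $\Theta$ is $1/2$-invariant and $1/3$-invariant at all rational levels.

By Step 3, the conditional value of $\Lambda(q)$ is nonnegative. Its mean is zero, so it vanishes almost surely. By Step 3 again, the conditional law of the weights is a mixture of Poisson-Dirichlet laws, and it must be $PD(\theta_q)$ because $\theta_q$ is now fixed. So the conditional value of $\Delta(q)$ is zero at all rational levels. The proof of (\ref{claim}) used only the levels appearing in it. Therefore almost every conditional law satisfies (\ref{GG}) for products of indicators with rational thresholds, and hence in general.
\qed

\noindent\textbf{Proof of Theorem \ref{Th4}.}
For (a), (b) and (d) we perturb the stable intensity by a log-periodic term. With a uniformly random phase, such intensities belong to the family considered in \cite{SVW}. For (a) and (b) we keep the phase fixed and adjust it together with the exponent.

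Let $\omega=2\pi/\log(1/p)$ and $z=\theta(1+i\omega)$, where $\theta$ lies in a compact neighborhood of $\zeta$ in $(0,1)$. For $\phi\in\mathbb R$, consider the measure
$$
\nu(dx)=\Bigl(\frac{\theta x^{-\theta}}{\Gamma(1-\theta)}+\eps\re\frac{e^{i\phi}zx^{-z}}{\Gamma(1-z)}\Bigr)\frac{dx}{x}
$$
on $(0,\infty)$. For small $\eps>0$, uniformly in $\theta$ and $\phi$, the second term is at most half of the first in absolute value. A Poisson process with intensity $\nu$ then has infinitely many points and a finite sum. Normalize these points and use them as the weights of an orthonormal basis. The levels of the resulting measure are all $q\in(0,1]$, and the clusters at each of them are the atoms.

Since $\int_0^\infty(1-e^{-\lambda x})zx^{-1-z}dx=\Gamma(1-z)\lambda^z$ for $0<\re z<1$, we have
$$
\psi(u):=\int\bigl(1-\exp(-e^ux)\bigr)\nu(dx)=h(\theta u),\qquad h(s)=e^s\bigl(1+\eps\cos(\omega s+\phi)\bigr).
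$$
The relation $h(s+\log p)=ph(s)$ shows that $p\nu$ is the image of $\nu$ under multiplication by $p^{1/\theta}$. So our measure is $p$-invariant at every level.

The Mecke formula, used as in Lemma \ref{L1}, gives the exact expression
$$
(n-1)!\,P_1(n_1,\ldots,n_k)=\int e^{-\psi}\,Y_{n_1}\cdots Y_{n_k}\,du,
$$
where now $Y_m=\int(e^ux)^m\exp(-e^ux)\nu(dx)$. In particular, $Y_1=\psi'$ and $Y_2=\psi'-\psi''$. The probability that $k$ replicas are distinct is therefore $\theta^{k-1}J_k$, where
$$
J_k=\frac1{(k-1)!}\int_{\mathbb R}h'(s)^ke^{-h(s)}ds
$$
depends on $\eps$ and $\phi$ but not on $\theta$. We expand in $\eps$ using $\int_{\mathbb R}\exp(xs-e^s)ds=\Gamma(x)$ for $\re x>0$. This gives
\begin{align*}
J_k&=1+\frac{\eps}{(k-1)!}\re\Bigl(e^{i\phi}\bigl(k(1+i\omega)\Gamma(k+i\omega)-\Gamma(k+1+i\omega)\bigr)\Bigr)+O(\eps^2)\\
&=1+\frac{\eps(k-1)}{(k-1)!}\re\bigl(i\omega e^{i\phi}\Gamma(k+i\omega)\bigr)+O(\eps^2).
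\end{align*}
The error is uniform in $\phi$, because for $\eps\leq1/2$ the second derivative of the integrand in $\eps$ is bounded by a constant times $e^{ks}(1+e^{2s})\exp(-e^s/2)$. It follows that
\begin{equation}
J_3-J_2^2=-\eps\,\omega^2\re\bigl(e^{i\phi}\Gamma(2+i\omega)\bigr)+O(\eps^2).
\label{J}
\end{equation}
Choose $\theta=\zeta/J_2=\zeta+O(\eps)$. Then $\zeta(1)=\zeta$ and $P_1(1,1,1)=\zeta^2J_3/J_2^2$. Moreover,
$$
\Delta(1)=\int(\zeta\psi'-\psi'')^2e^{-\psi}du,\qquad
\zeta\psi'-\psi''=\theta(\zeta-\theta)e^{\theta u}+\eps\re\bigl(e^{i\phi}z(\zeta-z)e^{zu}\bigr).
$$
The last function is $O(\eps)e^{\theta u}$, and it is not identically zero because $z$ is not real. Hence $0<\Delta(1)\leq L\eps^2$ for every $\phi$, and (\ref{GG}) fails on four replicas.

(a) Since $\Gamma(2+i\omega)\neq0$, for small $\eps$ the continuous function of $\phi$ in (\ref{J}) takes both signs. Choose $\phi$ at which it vanishes. Then $P_1(1,1)=\zeta$ and $P_1(1,1,1)=\zeta^2$. These two numbers determine the law of the overlaps of three replicas, since $P_1(1,1)=P_1(1,1,1)+2P_1(2,1)$ and $P_1(2)=P_1(3)+P_1(2,1)$. So this law is the same as for $PD(\zeta)$, and (\ref{GG}) holds on three replicas.

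(b) Choose $\phi$ so that $e^{i\phi}\Gamma(2+i\omega)>0$. Then (\ref{J}) gives $P_1(1,1,1)\leq\zeta^2-\eps/L$. For $n=2$, $f=I(R_{1,2}\geq1)$ and $g(x)=I(x\geq1)$, the difference between the two sides of (\ref{GG}) is $(P_1(1,1,1)-\zeta^2)/2$. It has order $\eps$ while $\Delta(1)\leq L\eps^2$, so the exponent in (\ref{stab}) is optimal.

(c) Let $(w_\alpha)$ have the law $PD(\zeta)$ and let $X$ be an independent random ranked probability vector. Given $X$, assign to the indices $\alpha$ independent colors $\chi(\alpha)$ with law $X$. Place the weight $w_\alpha$ at the point $(e_\alpha+\tilde e_{\chi(\alpha)})/\sqrt2$, where all the vectors $e_\alpha,\tilde e_i$ are orthonormal. This measure is ultrametric. For any law of $X$ it is invariant at $q=1$ for all retention probabilities, because thinning only rescales the marked Poisson process that defines it. If $X$ has the law $PD(1/2)$, it is the cascade with parameters $(\zeta/2,\zeta)$, by the description of the cascades through merging of clusters in \cite{BS}.

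The law of the overlaps of $N$ replicas depends on the law of $X$ only through $\E Q(X)$, where $Q(X)$ is the finite vector of probabilities of the partitions induced by $N$ colors. The mean of a bounded random vector in a finite-dimensional space lies in the convex hull of its values. So we can replace $PD(1/2)$ by a finitely supported law without changing $\E Q(X)$. The new measure satisfies (\ref{GG}) on $N$ replicas and has the same function $\zeta(\cdot)$ as the cascade. If it satisfied all the identities, its overlap array would have the same law as that of the cascade. This is impossible, because $X$ can be read off the array as the ranked frequencies of the colors among the distinct atoms in order of appearance, and $PD(1/2)$ is not finitely supported.

(d) Return to the intensity $\nu$, fix $\theta$ and a small $\eps>0$, and let $\phi$ be uniform on $[0,2\pi]$. Multiplying $\nu$ by any positive constant amounts to a dilation and a shift of $\phi$. So the resulting measure is invariant for all retention probabilities. By the law of large numbers for the Poisson process, the number of weights exceeding $x$ is almost surely equivalent, as $x\to0$, to $x^{-\theta}$ times a positive non-constant periodic function of $\log x$. For a Poisson-Dirichlet law, this number is equivalent to a random multiple of a power of $x$. Hence the law of the weights is not a mixture of Poisson-Dirichlet laws, and $\Lambda(1)>0$ by Theorem \ref{Th3}.
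\qed

\begin{thebibliography}{99}

\bibitem{AC} Aizenman, M., Contucci, P. (1998) On the stability of the quenched state in mean-field spin-glass models. {\it J. Statist. Phys.} {\bf 92}, 765--783.

\bibitem{A} Arguin, L.-P. (2007) A dynamical characterization of Poisson-Dirichlet distributions. {\it Electron. Commun. Probab.} {\bf 12}, 283--290.

\bibitem{AA} Arguin, L.-P., Aizenman, M. (2009) On the structure of quasi-stationary competing particle systems. {\it Ann. Probab.} {\bf 37}, 1080--1113.

\bibitem{BS} Bolthausen, E., Sznitman, A.-S. (1998) On Ruelle's probability cascades and an abstract cavity method. {\it Comm. Math. Phys.} {\bf 197}, 247--276.

\bibitem{GG} Ghirlanda, S., Guerra, F. (1998) General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. {\it J. Phys. A} {\bf 31}, 9149--9155.

\bibitem{Del} Panchenko, D. (2011) A deletion-invariance property for random measures satisfying the Ghirlanda-Guerra identities. arXiv:1105.6038.

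\bibitem{New} Panchenko, D. (2011) A new representation of the Ghirlanda-Guerra identities with applications. arXiv:1108.0379.

\bibitem{Ultra} Panchenko, D. (2013) The Parisi ultrametricity conjecture. {\it Ann. of Math. (2)} {\bf 177}, 383--393.

\bibitem{Book} Panchenko, D. (2013) {\it The Sherrington-Kirkpatrick Model.} Springer, New York.

\bibitem{PK} Pitman, J. (2003) Poisson-Kingman partitions. In {\it Statistics and Science: a Festschrift for Terry Speed}, IMS Lecture Notes Monogr. Ser. {\bf 40}, 1--34.

\bibitem{RA} Ruzmaikina, A., Aizenman, M. (2005) Characterization of invariant measures at the leading edge for competing particle systems. {\it Ann. Probab.} {\bf 33}, 82--113.

\bibitem{SVW} Starr, S., Vermesi, B., Wei, A. (2011) About thinning invariant partition structures. arXiv:1106.0267.

\bibitem{Tal} Talagrand, M. (2003) {\it Spin Glasses: a Challenge for Mathematicians.} Springer, Berlin.

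\bibitem{VGS} Varghese, G., Graham, K., Starr, S. (2026) Two-type thinning with alternative leader rate for random partition structures. arXiv:2611.34173.

\end{thebibliography}

\end{document}
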